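\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newcommand{\I}{\mathbb{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of the Equivalence of the\\ Conditional Gradient and Exchange Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eftekhari and Thompson showed that the fully-corrective conditional gradient method (CGM) over nonnegative measures is equivalent to the exchange method (EM) for the dual semi-infinite program. We prove their theorem with one directional derivative and one chain of two inequalities. The proof uses no duality theorem, no multiplier rule, and no property of the Fenchel conjugate beyond its definition. It applies to every convex differentiable loss, whereas the original theorem assumes strong convexity and strong smoothness. We also give a self-contained proof of the accompanying convergence rate for EM, with the original constants, after two necessary corrections to its statement.
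\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\I$ be a nonempty compact subset of Euclidean space, let $\Phi:\I\to\CC^m$ be continuous, and let $y\in\CC^m$. For a compact, possibly empty, set $T\subseteq\I$, consider the program
\begin{equation}\label{eq:P}
\mathrm{P}(T):\qquad
\begin{cases}
\displaystyle\min_x & L\left(\displaystyle\int\Phi(t)\,x(dt)-y\right)\\
\text{subject to} & \|x\|_{TV}\le1\\
& x\in B_+(T).
\end{cases}
\end{equation}
The set $B_+(T)$ consists of the nonnegative Borel measures on $T$, and $\|x\|_{TV}$ is the total mass of $x$. The \emph{loss} $L:\CC^m\to\RR$ is convex and differentiable. Throughout, $\ip{\cdot}{\cdot}$ is the \emph{real part} of the Hermitian inner product, and norms and gradients are taken with respect to it.

Program \eqref{eq:P} is paired with
\begin{equation}\label{eq:D}
\mathrm{D}(T):\qquad
\begin{cases}
\displaystyle\max_{\lambda,\alpha} & G(\lambda,\alpha):=\ip{\lambda}{y}-L_\circ(-\lambda)-\alpha\\
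\text{subject to} & \ip{\lambda}{\Phi(t)}\le\alpha,\qquad t\in T\\
& \alpha\ge0,
\end{cases}
\end{equation}
where $L_\circ(\lambda)=\sup_w\{\ip{\lambda}{w}-L(w)\}$ is the Fenchel conjugate. If we put $f(u):=L(u-y)$ and substitute $w=u-y$, this definition reads
\begin{equation}\label{eq:G}
G(\lambda,\alpha)=\inf_{u\in\CC^m}\{f(u)+\ip{\lambda}{u}\}-\alpha.
\end{equation}

The \emph{conditional gradient method} (CGM) approaches $\mathrm{P}(\I)$ through the programs $\mathrm{P}(T)$ on growing finite sets $T$. The \emph{exchange method} (EM) does the same for the semi-infinite program $\mathrm{D}(\I)$. The main theorem of Eftekhari and Thompson \cite[Proposition 2]{ET} says that the two methods build the same sets and reach the same values when $L$ is strongly convex and strongly smooth.

\paragraph{Contribution}
We give a simpler proof of this theorem. The earlier proofs discussed in Section \ref{sec:related} first establish that $\mathrm{P}(T)$ and $\mathrm{D}(T)$ have no duality gap, and then use optimality conditions to relate their solutions. We instead write down the solution of $\mathrm{D}(T)$ and check it against \eqref{eq:G}. This one check gives existence, uniqueness and equality of the optimal values together, and it needs neither strong convexity nor strong smoothness. The complete proof is Appendix \ref{app:equiv}. As a supplement, we correct and prove the rate for EM stated in \cite[Proposition 3]{ET}.

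\paragraph{Outline}
Section \ref{sec:motivation} explains why the equivalence matters, and Sections \ref{sec:CGM} and \ref{sec:EM} define the two algorithms. The results are stated in Section \ref{sec:equiv} and compared with the literature in Section \ref{sec:related}. Section \ref{sec:geometry} interprets the argument geometrically, and Section \ref{sec:future} lists two remaining questions. Proofs are in the appendices.

\section{Motivation}\label{sec:motivation}

In super-resolution and related inverse problems, $y$ is a noisy sum of a few \emph{atoms} $\Phi(t_i)$ with positive weights, and one wants to recover the locations $t_i$ \cite{BSR}. Program $\mathrm{P}(\I)$ looks for them without fixing a grid in advance. CGM treats a candidate location as a new atom, while EM treats it as a new constraint. Their equivalence lets any analysis of one method serve for the other, so it is useful to know how few assumptions it needs. For example, the Huber and logistic losses are excluded by the hypotheses of \cite{ET} but are covered here.

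\section{Conditional Gradient Method}\label{sec:CGM}

We use the fully-corrective form \cite{Holloway} of the method of Frank and Wolfe \cite{FW}, as applied to measures in \cite{BSR}.

\medskip
\noindent\textbf{Algorithm 1 (CGM).} Start from $T^0=\emptyset$, $x^0=0$ and $z^0=0$. For $l=1,2,\ldots$:
\begin{enumerate}
\item Choose $t^l\in\I$ minimizing $\ip{\nabla f(z^{l-1})}{\Phi(t)}$, and put $T^l=T^{l-1}\cup\{t^l\}$.
\item Choose a minimizer $x^l$ of $\mathrm{P}(T^l)$, and put $z^l=\int\Phi(t)\,x^l(dt)$.
\end{enumerate}

Both steps minimize a continuous function over a compact set, which in the second step is a simplex of weights. For $l\ge0$, we write $T^l_{CGM}$ for the set $T^l$ and $v^l_{CGM}=f(z^l)$ for the corresponding value.

\section{Exchange Method}\label{sec:EM}

EM enforces finitely many constraints of $\mathrm{D}(\I)$ and then searches for the one that its solution satisfies least well \cite{HK}.

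\medskip
\noindent\textbf{Algorithm 2 (EM).} Start from $T^0=\emptyset$. For $l=1,2,\ldots$:
\begin{enumerate}
\item Choose a maximizer $(\lambda^l,\alpha^l)$ of $\mathrm{D}(T^{l-1})$.
\item Choose $t^l\in\I$ maximizing $\ip{\lambda^l}{\Phi(t)}$, and put $T^l=T^{l-1}\cup\{t^l\}$.
\end{enumerate}

The existence of $(\lambda^l,\alpha^l)$ is part of what we prove. We write $T^l_{EM}$ for the set $T^l$ and $v^l_{EM}=G(\lambda^l,\alpha^l)$. Stopping tests only truncate these sequences, so we omit them from both algorithms.

\section{Equivalence of CGM and EM}\label{sec:equiv}

The search for $t^l$ may have several solutions. As in \cite{ET}, the two methods must resolve ties by the \emph{same rule}: after the same earlier choices, and offered the same candidates, they select the same point. The following result contains \cite[Proposition 2]{ET}; see Appendix \ref{app:equiv} for its proof.

\begin{prop}\label{prop:equiv}
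\textbf{\emph{(Equivalence of Algorithms 1 and 2)}}
Let $L$ be convex and differentiable, and let CGM and EM resolve ties by the same rule. Then, for every $l\ge0$,
\[
T^l_{CGM}=T^l_{EM},\qquad v^l_{CGM}=v^{l+1}_{EM}.
\]
Moreover, $\lambda^{l+1}=-\nabla f(z^l)$ and $\alpha^{l+1}=\ip{\lambda^{l+1}}{z^l}$.
\end{prop}

For a convergence rate we also need smoothness. Suppose that, for some $\gamma>0$,
\begin{equation}\label{eq:smooth}
L(u')\le L(u)+\ip{\nabla L(u)}{u'-u}+\frac{\gamma}{2}\|u'-u\|^2,\qquad u,u'\in\CC^m,
\end{equation}
and let $r=\max_{t\in\I}\|\Phi(t)\|$. The next result is proved in Appendix \ref{app:rate}.

\begin{prop}\label{prop:rate}
\textbf{\emph{(Convergence of Algorithm 2)}}
Let $L$ be convex and differentiable and satisfy \eqref{eq:smooth}. Then $\mathrm{D}(\I)$ has a unique maximizer $(\lambda_d,\alpha_d)$, and its value $v_d$ equals that of $\mathrm{P}(\I)$. Suppose that each $t^l$ in Algorithm 2 attains the maximum up to an additive error $\xi\ge0$, and put
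\[
B_l=\xi+\frac{4\gamma r^2}{l+2}.
\]
Then, for every $l\ge2$,
\begin{align}
0\le v^l_{EM}-v_d&\le B_l,\label{eq:r1}\\
\|\lambda^l-\lambda_d\|&\le\sqrt{2\gamma B_l},\label{eq:r2}\\
|\alpha^l-\alpha_d|&\le\xi+r\sqrt{2\gamma B_l},\label{eq:r3}\\
\max_{t\in\I}\ip{\lambda^l}{\Phi(t)}&\le\alpha_d+r\sqrt{2\gamma B_l}.\label{eq:r4}
\end{align}
The bounds \eqref{eq:r2} and \eqref{eq:r4} also hold for $l=1$.
\end{prop}

For $\xi=0$, these are exactly the four bounds of \cite[Proposition 3]{ET}. Through Proposition \ref{prop:equiv}, they also give the rate for CGM with exact searches in \cite[Proposition 1]{ET}.

The statement in \cite{ET} makes two further claims: that all four bounds hold at $l=1$, and that the errors tend to zero for a fixed $\xi>0$. Both fail. Take $m=1$, $\I=[0,1]$, $\Phi(t)=t$, $y=3$ and $L=\frac12|\cdot|^2$, so that $\gamma=r=1$ and $v_d=\lambda_d=\alpha_d=2$.
\begin{enumerate}
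\item With $\xi=0$, we have $v^1_{EM}-v_d=5/2>4/3$ and $|\alpha^1-\alpha_d|=2>\sqrt{8/3}$.
\item Let $0<\xi\le3$ and always choose $t^l=1-\xi/3$. Then $\lambda^1=3$ and $\lambda^l=2+\xi/3\le3$ for $l\ge2$, so each search has error at most $\xi$. Yet $v^l_{EM}-v_d\ge2\xi/3$ for all $l$.
\end{enumerate}
Thus the restriction to $l\ge2$ and a term of order $\xi$ in $B_l$ are both necessary. Neither correction affects the equivalence theorem.

\section{Related Work}\label{sec:related}

The correspondence between fully-corrective CGM and cutting-plane methods predates \cite{ET}. It is developed by Bertsekas and Yu \cite{BY} and by Bach \cite[Section 7.7]{Bach} within the framework of conjugate duality. The three proofs closest to ours proceed as follows.

Eftekhari and Thompson \cite[Section 7 and Appendix C]{ET} rewrite the two subproblems using a convex hull, its polar and a gauge function. They obtain uniqueness from the strong convexity of $L$ and of $L_\circ$, the latter by the theorem that conjugation turns smoothness into strong convexity. They then invoke Slater's condition and the KKT conditions.

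Zhou, Gupta and Udell \cite[Sections 4 and 6]{ZGU} match the iterates of the two methods over submodular base polytopes, also for smooth and strongly convex functions. They use a strong duality theorem, the KKT system, and the inverse relation between the subdifferentials of a function and its conjugate. The proof of their Theorem 4.3 verifies complementary slackness by differentiating along feasible directions, the same device as in our first step.

Mazanti, Moquet and Pfeiffer \cite[Section 3.1]{MMP} give the briefest account that we know, in Banach spaces. It rests on the Fenchel--Rockafellar and Fenchel--Moreau theorems, through their Corollaries 2.4 and 2.6. The proof of the latter corollary splits the duality gap into two nonnegative terms, and our chain \eqref{eq:chain} is this classical splitting.

We therefore claim no novelty for the ingredients, which are first-order optimality and the equality case of weak duality. The simplification is that they suffice. Our proof omits every one of the general theorems just listed, and it needs no separate argument for dual existence or uniqueness. Its only fact from convex analysis is that the minimizers of a differentiable convex function are the zeros of its gradient.

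The rate in \cite{ET} is derived from Jaggi's theorem \cite{Jaggi}. That derivation bounds $\|s-z\|^2$ by $\|s\|^2+\|z\|^2$, which is invalid when $\ip{s}{z}<0$, and the direct repair doubles the constant. Appendix \ref{app:rate} recovers the stated constant by another route. It measures progress by the distance between successive dual iterates, an idea familiar from proximal bundle methods \cite{Kiwiel,LM}, and adds a bounded correction term to the error. For other rates for exchange methods, see \cite{FGW} on eventual linear convergence under nondegeneracy and \cite{OC} on inexact searches.

\section{Geometric Insights}\label{sec:geometry}

Let $C_T$ be the convex hull of $\Phi(T)\cup\{0\}$. A pair $(\lambda,\alpha)$ is feasible for $\mathrm{D}(T)$ when the inequality $\ip{\lambda}{u}\le\alpha$ holds throughout $C_T$. Suppose that $z$ minimizes $f$ over $C_T$ and that $\nabla f(z)\ne0$. Then the tangent hyperplane to the level set of $f$ at $z$ supports $C_T$, and so supplies such an inequality. CGM computes the point of contact, and EM computes the hyperplane. Both then look for the atom lying furthest in the direction of its outward normal.

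The correction term in Appendix \ref{app:rate} is the gap, at the origin, between $f$ and its linearization at $z$. It lies between $0$ and $\gamma r^2/2$. Tracking it lets us work with the distance $r$ of the atoms from the origin, instead of the diameter of $C_\I$, which can be $2r$.

\section{Future Directions}\label{sec:future}

We have not optimized the constant in \eqref{eq:r1}. The proof already gives $7/2$ in place of $4$, and we do not know the best value. We have also assumed that the finite subproblems are solved exactly. When they are solved only approximately, the two methods can select different points, and one may ask for conditions under which their supports remain close.

\appendix

\section{Proof of Proposition \ref{prop:equiv}}\label{app:equiv}

Let $x$ be any minimizer of $\mathrm{P}(T)$, and put
\begin{equation}\label{eq:pair}
z=\int\Phi(t)\,x(dt),\qquad \lambda_T=-\nabla f(z),\qquad \alpha_T=\ip{\lambda_T}{z}.
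\end{equation}
We claim that \emph{$(\lambda_T,\alpha_T)$ is the unique maximizer of $\mathrm{D}(T)$, with value $f(z)$.}

Let $s=0$, or $s=\Phi(t)$ with $t\in T$. Moving $x$ along the segment towards the zero measure, or towards the Dirac measure $\delta_t$, keeps it feasible and moves $z$ towards $s$. This cannot decrease $f$, so
\[
0\le\ip{\nabla f(z)}{s-z}=\alpha_T-\ip{\lambda_T}{s}.
\]
These are the constraints of $\mathrm{D}(T)$, and hence $(\lambda_T,\alpha_T)$ is feasible.

Now let $(\lambda,\alpha)$ be any feasible pair. Integrating its constraints against $x$ gives $\ip{\lambda}{z}\le\alpha\|x\|_{TV}\le\alpha$. Taking $u=z$ in \eqref{eq:G}, we obtain
\begin{equation}\label{eq:chain}
G(\lambda,\alpha)\ \le\ f(z)+\ip{\lambda}{z}-\alpha\ \le\ f(z).
\end{equation}
The first inequality is an equality exactly when $z$ minimizes the differentiable convex function $f+\ip{\lambda}{\cdot}$, that is, when $\lambda=-\nabla f(z)$. The second is an equality exactly when $\alpha=\ip{\lambda}{z}$. So $(\lambda_T,\alpha_T)$ attains the bound $f(z)$ and no other feasible pair does. This proves the claim.

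Both algorithms start from the empty set. If $T^l_{CGM}=T^l_{EM}$, the claim with $x=x^l$ gives
\[
v^{l+1}_{EM}=v^l_{CGM},\qquad \lambda^{l+1}=-\nabla f(z^l),\qquad \alpha^{l+1}=\ip{\lambda^{l+1}}{z^l}.
\]
The function of $t$ that EM maximizes next is therefore the negative of the one that CGM minimizes next. The common rule selects the same $t^{l+1}$, and induction completes the proof. \qed

\section{Proof of Proposition \ref{prop:rate}}\label{app:rate}

Program $\mathrm{P}(\I)$ has a minimizer, since its feasible set is weak-$*$ compact and its objective is weak-$*$ continuous. The claim in Appendix \ref{app:equiv} did not require $T$ to be finite, so it gives the assertions about $\mathrm{D}(\I)$. For $T$ finite or equal to $\I$, write $z_T$ for the point $z$ in \eqref{eq:pair} and $v_T=f(z_T)$. Note that $\|z_T\|\le r$.

\paragraph{Comparing two sets}
Let $S\subseteq T$. Evaluate \eqref{eq:G} for $(\lambda_T,\alpha_T)$ at $u=z_S-(\lambda_T-\lambda_S)/\gamma$, and bound $f(u)$ by \eqref{eq:smooth} around $z_S$. This gives
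\begin{equation}\label{eq:two}
v_S-v_T\ \ge\ \big(\alpha_T-\ip{\lambda_T}{z_S}\big)+\frac{\|\lambda_T-\lambda_S\|^2}{2\gamma}.
\end{equation}
The term in parentheses is nonnegative, as in \eqref{eq:chain}, because $(\lambda_T,\alpha_T)$ is feasible for $\mathrm{D}(S)$. Define
\[
b_T:=f(0)-v_T-\alpha_T=f(0)-f(z_T)-\ip{\nabla f(z_T)}{0-z_T}.
\]
By \eqref{eq:two} with $S=\emptyset$ on the left, and by \eqref{eq:smooth} on the right,
\begin{equation}\label{eq:b}
\frac{\|\lambda_T-\lambda^1\|^2}{2\gamma}\ \le\ b_T\ \le\ \frac{\gamma r^2}{2}.
\end{equation}

\paragraph{The values}
Abbreviate $v^l=v^l_{EM}$, and put
\[
h_l=v^l-v_d-\xi,\qquad b_l=b_{T^{l-1}}=f(0)-v^l-\alpha^l,\qquad \rho_l=\|\lambda^{l+1}-\lambda^l\|.
\]
By \eqref{eq:two}, $\rho_l^2\le2\gamma(h_l-h_{l+1})$. Since $t^l\in T^l$, every $t\in\I$ satisfies
\[
\ip{\lambda^l}{\Phi(t)}\le\ip{\lambda^l}{\Phi(t^l)}+\xi\le\alpha^{l+1}+r\rho_l+\xi.
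\]
Hence $(\lambda^l,\alpha^{l+1}+r\rho_l+\xi)$ is feasible for $\mathrm{D}(\I)$. Its value $v^l+\alpha^l-\alpha^{l+1}-r\rho_l-\xi$ is thus at most $v_d$, which rearranges to
\begin{equation}\label{eq:step}
h_{l+1}+b_{l+1}\le b_l+r\rho_l.
\end{equation}
Since $b_1=0$, and $b_2\ge\rho_1^2/(2\gamma)$ by \eqref{eq:b}, the case $l=1$ gives
\begin{equation}\label{eq:base}
h_2\le r\rho_1-\frac{\rho_1^2}{2\gamma}\le\frac{\gamma r^2}{2}.
\end{equation}

We show by induction that $E_l:=(l+2)h_l+2b_l\le\frac72\gamma r^2$ for $l\ge2$. By \eqref{eq:b} and \eqref{eq:base}, $E_2\le3\gamma r^2$. The arithmetic-geometric mean inequality gives
\[
2r\rho_l\le\frac{(l+2)\rho_l^2}{2\gamma}+\frac{2\gamma r^2}{l+2}\le(l+2)(h_l-h_{l+1})+\frac{2\gamma r^2}{l+2}.
\]
Inserting this into twice \eqref{eq:step}, we find
\[
E_{l+1}\le E_l+\frac{2\gamma r^2}{l+2}-h_{l+1}.
\]
If $h_{l+1}\ge2\gamma r^2/(l+2)$, then $E_{l+1}\le E_l$. Otherwise, the definition of $E_{l+1}$ and \eqref{eq:b} give
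\[
E_{l+1}\le2\gamma r^2\,\frac{l+3}{l+2}+\gamma r^2\le\frac72\gamma r^2.
\]
This completes the induction. As $b_l\ge0$, the upper bound in \eqref{eq:r1} follows.

\paragraph{The iterates}
Fix $l\ge2$, and put $g=v^l-v_d$, $d=\|\lambda^l-\lambda_d\|$ and $z=z_{T^{l-1}}$. Applying \eqref{eq:two} to $T^{l-1}\subseteq\I$ yields
\begin{equation}\label{eq:slack}
0\le\alpha_d-\ip{\lambda_d}{z}\le g-\frac{d^2}{2\gamma}.
\end{equation}
Thus $g\ge0$ and $d\le q:=\sqrt{2\gamma g}\le\sqrt{2\gamma B_l}$, which finishes \eqref{eq:r1} and proves \eqref{eq:r2}. The bound \eqref{eq:r4} follows from $\ip{\lambda^l}{\Phi(t)}\le\alpha_d+rd$.

For \eqref{eq:r3}, let $\sigma=\min\{q,\gamma r\}$. We have $g=q^2/(2\gamma)$, and also $g\le\xi+h_2\le\xi+\gamma r^2/2$ by \eqref{eq:base}. Hence $g\le\xi+\sigma^2/(2\gamma)$. Since $\alpha^l=\ip{\lambda^l}{z}$ is within $rd$ of $\ip{\lambda_d}{z}$, \eqref{eq:slack} gives
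\[
|\alpha^l-\alpha_d|\le rd+\xi+\frac{\sigma^2-d^2}{2\gamma}\le\xi+rq,
\]
where the last step uses $\sigma^2-d^2\le2\sigma(\sigma-d)\le2\sigma(q-d)\le2\gamma r(q-d)$.

Finally, \eqref{eq:b} with $T=\I$ gives $\|\lambda^1-\lambda_d\|\le\gamma r\le\sqrt{2\gamma B_1}$. So \eqref{eq:r2}, and with it \eqref{eq:r4}, also holds for $l=1$. \qed

\end{document}
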